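\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subpolynomially Many Sum-Pooled Features Determine the\\
$1$-Wasserstein Distance Between Persistence Diagrams}
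\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a short vector of random sum-pooled features retains the
$1$-Wasserstein distance between persistence diagrams to any fixed relative
accuracy. For diagrams on a $\Delta\times\Delta$ grid,
$\exp((\log\Delta)^{7/8+o(1)})=\Delta^{o(1)}$ features give a
$(1+\eps)$-approximation with high probability. The features are drawn before
any data are seen, and nothing is assumed about the number or arrangement of
the points. The underlying theorem is a linear sketch of this size for the earth
mover distance in every fixed dimension. The best previous planar sketch, from
2009, has size $\Delta^{\theta}$ and approximation factor $O(1/\theta)$.
The argument has four parts.
\emph{(i)}~A flow on a multiscale landmark graph can be improved by minimizing
a smooth convex function, whose condition number drops to
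$(\log\Delta)^{3/2+o(1)}$ after a multigrid change of variables.
\emph{(ii)}~The distance is therefore computable in $(\log\Delta)^{3/4+o(1)}$
rounds of approximate summation over a tree.
\emph{(iii)}~Every computation with so few rounds can be replayed from a
non-adaptive linear sketch of subpolynomial size.
\emph{(iv)}~For diagrams this yields a per-prediction certificate of agreement
with the exact Wasserstein nearest-centroid rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Before a persistence diagram can be passed to a learning algorithm, it is
usually turned into a vector. The most common recipe is \emph{sum-pooling}:
choose a map $\psi$ from the birth--death plane to $\R^K$ and represent the
diagram $A$ by $\sum_{a\in A}\psi(a)$. Such features are easy to update and to
average. It is much harder to show that they remember how far apart two
diagrams are.

The landmark constructions of \citet{MV} and \citet{PALACE} address this
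question. The latter sum-pools a number of landmarks quadratic in the inverse
resolution and proves a lower bound on the distance between feature vectors.
That bound needs a non-interference hypothesis, which the same paper finds to
hold for at most $0.2\%$ of the pairs it audits. The question behind this line
of work remains:
\begin{quote}
\emph{How many sum-pooled features are needed to recover the distance between
two arbitrary diagrams, and how accurately can it be recovered?}
\end{quote}

Two known obstructions shape the question. For the bottleneck distance, even a
constant factor requires polynomially many bits, because diagrams contain
isometric copies of cubes in $\ell_\infty^n$ and the lower bound of
\citet{BJKS} applies. We therefore use the $1$-Wasserstein distance $W_1$.
Next, the planar transportation norm on a $\Delta\times\Delta$ grid needs
distortion of order $\log\Delta$ to embed into $\ell_1$, and hence at least as
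much for Hilbert space \citep{NS,GO}. We therefore allow the distance to be
read from the features by a nonlinear decoder.

In this form the question is the problem of \emph{sketching the planar earth
mover distance}, a long-standing problem in sublinear algorithms
\citep[Question~7]{McG}. Write $[\Delta]=\{0,\dots,\Delta-1\}$. For a signed
measure $\mu$ of total mass zero, let $\norm{\mu}_{\EMD}$ be the least cost of
transporting its positive part to its negative part.

\begin{theorem}[Subpolynomial linear sketch]\label{thm:main}
Fix $d\ge1$, a norm on $\R^d$, and $\eps\in(0,1)$. There is a constant $C_0$
such that for all $\Delta\ge16$ and $\delta\in(0,\frac12]$ there are a random
linear map $\Phi:\R^{[\Delta]^d}\to\R^K$, with
\begin{equation}\label{eq:K}
 K\;\le\;\exp\!\big(C_0(\log\Delta)^{7/8}(\log\log\Delta)^{5/2}\big)\,
 \log(1/\delta),
\end{equation}
and a decoder $\Dec$, sharing the randomness of $\Phi$, with the following
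property. For every $\mu\in\R^{[\Delta]^d}$ of total mass zero,
\[
 \mathbb P\Big(\big|\Dec(\Phi\mu)-\norm{\mu}_{\EMD}\big|
 \le\eps\norm{\mu}_{\EMD}\Big)\;\ge\;1-\delta .
\]
\end{theorem}

To our knowledge, no sketch of size $\Delta^{o(1)}$ was known for any constant
approximation factor in the plane. For diagrams with at most $n$ points in
$[0,T]^2$, the theorem gives $(nT/\tau)^{o(1)}$ features that determine $W_1$
up to an error of $\eps W_1+\tau$ (Theorem~\ref{thm:diagrams}).

\subsection{Contribution and Organization}

Let $L\asymp\log\Delta$ be the number of dyadic scales. We run an optimization
algorithm on a tree of boxes, in which each box repeatedly asks for a sum over
its descendants. A sum can be estimated from sampled descendants, but each of
those must first have its own earlier questions answered. The cost is thus
exponential in the number of rounds, and a subpolynomial sketch requires
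$o(L/\log L)$ rounds. The usual multiscale preconditioner loses a factor of $L$
and gives a bound of at least $L$ rounds. The main task is to get below that
threshold.

\emph{(i)}~After building a landmark graph in Section~\ref{sec:graph}, we show
in Section~\ref{sec:improve} that one smooth minimization removes most of the
excess cost of any flow (Proposition~\ref{prop:improve}). A change of variables
adapted to the flow reduces the condition number from about $L^2$ to about
$L^{3/2}$ (Lemma~\ref{lem:sweep}).
\emph{(ii)}~Section~\ref{sec:tree} uses accelerated gradient descent to compute
the distance in $L^{3/4+o(1)}$ rounds (Theorem~\ref{thm:rounds}).
\emph{(iii)}~Section~\ref{sec:sketch} converts any such computation into a
linear sketch (Theorem~\ref{thm:simulate}) and proves Theorem~\ref{thm:main}.
\emph{(iv)}~Section~\ref{sec:deploy} derives the vectorization of diagrams and
its certificate. Section~\ref{sec:discussion} discusses limitations.

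\subsection{Related Work}

\begin{table}[h]
\centering
\caption{Linear sketches for the earth mover distance on $[\Delta]^2$.
Polylogarithmic factors in the size are omitted.\label{tab:prior}}
\small
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Size} & \textbf{Approximation}\\
\midrule
Quadtree \citep{Cha,IT} and $\ell_1$ sketch \citep{Ind} & $1$ & $O(\log\Delta)$\\
\citet{ADIW} & $\Delta^{\theta}$ & $O(1/\theta)$\\
Theorem~\ref{thm:main} & $\Delta^{o(1)}$ & $1+\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Vectorizations of diagrams.}
\citet{CB} rule out finite-dimensional bi-Lipschitz embeddings of $n$-point
diagrams. The Hilbert space embedding of \citet{BGP} and the sliced distance of
\citet{CCO} have distortion bounds polynomial in $n$. \citet{CW} adapt the
quadtree embedding to $W_1$ on diagrams, with a logarithmic factor.

\paragraph{Sketching transportation costs.}
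The closest earlier result is that of \citet{ADIW} (Table~\ref{tab:prior}). It
splits the problem into $1/\theta$ ranges of scales and pays for each range
separately. \citet{ANOY} obtain a factor $1+\eps$ in a parallel model, and in a
multi-pass streaming model with a sorting primitive. \citet{AKR} show that size
and approximation factor cannot both be constant.

\paragraph{Sources of the techniques.}
Our landmark graph is a variant of the shifted quadtree distances of
\citet{SA} and \citet{ANOY}. Preconditioned first-order methods for transport
are due to \citet{She} and, in the geometric setting, \citet{KNP}. Smoothing
followed by acceleration is from \citet{Nes}. The change of variables is one
sweep of multiplicative subspace correction; that such sweeps need only bounded
partial sums is the insight of \citet{BPWX} and \citet{XZ}. Evaluating a
computation with few rounds by local exploration goes back to \citet{PR}.
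Precision sampling along a tree is from \citet{AKO}, and nested sampling with
exponential variables is used for the earth mover distance by \citet{CJLW}.

\section{The Landmark Graph}\label{sec:graph}

This section replaces the transportation problem by a flow problem on a graph
whose vertices are stored in the nodes of a shallow tree. We prove
Theorem~\ref{thm:main} with error $O(\eps)$ and may assume that
$\eps\le\frac1{10}$, that $\mu\ne0$, and that $\Delta$ is large; for bounded
$\Delta$ take $\Phi$ to be the identity. The given norm is $|\cdot|$. Implicit
constants depend only on $d$, the norm and $\eps$, except that those in
$O(\eps)$ are absolute. For a metric $\rho$ we write $\norm{\nu}_\rho$ for the
transportation norm. By Kantorovich duality it is the supremum of $\ip{\nu}{u}$
over $1$-Lipschitz functions $u$.

\subsection{Boxes, Landmarks and Flows}

Let $\ell=\lceil(\log_2\Delta)^{1/8}\rceil$. Dilate $[\Delta]^d$ by a constant
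integer $D$, chosen in Lemma~\ref{lem:shift}. Let $L=k\ell$ be the least
multiple of $\ell$ for which the dilated grid projects isometrically to the
torus $\R^d/2^L\Z^d$. Then $L=\Theta(\log\Delta)$. Translate by a uniformly
random element of $(\Z/2^L\Z)^d$. From now on $\mu$ denotes the resulting
measure on the torus, and $\OPT$ is its transportation norm, which is $D$ times
the original one.

A \emph{cell} of level $i$, for $0\le i<L$, is a half-open dyadic cube of side
$2^i$. A \emph{box} is a half-open dyadic cube of side $2^{b\ell}$ with
$2\le b\le k$. The boxes form a tree with fewer than $k$ generations, rooted at
the torus. A box of side $2^{b\ell}$ \emph{owns} the levels
$(b-2)\ell\le i<(b-1)\ell$, and the root also owns all higher levels up to $L$.
A cell \emph{belongs} to the box that contains it and owns its level. Put
\[
 X_Q=2^i\mu(Q)\quad\text{for a cell $Q$ of level $i$},\qquad
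 M(C)=\sum_{Q:\ \text{the lowest corner of $Q$ lies in }C}|X_Q| .
\]
The mass $M(C)$ of a box is the sum of the masses of its children, if it has
any. We write $M$ for the mass of the root. We will often use
$\sum_{C'\subseteq C}M(C')\le kM(C)$, where the sum is over boxes.

\begin{definition}[Landmarks]
A \emph{landmark} is a triple $y=(C,i,z)$, where $C$ is a box with $M(C)>0$ that
owns level $i$, and $z\in(\Z/2^{L-i}\Z)^d$. It \emph{belongs} to $C$. Its
position is $x(y)=2^iz$, which need not lie in $C$. For $i\le j\le L$ its
\emph{ancestor} is $y^j=(C',j,\lfloor z/2^{j-i}\rfloor)$, where $C'\supseteq C$
owns $j$. We write $N_j(y,t)$ for the set of landmarks with the same box and
level as $y^j$ whose index is within $\ell_\infty$-distance $t$ of the index of
$y^j$. For $j<i$ this set is empty.
\end{definition}

There is one landmark of level $L$, the \emph{top}. For $y\ne y'$ let
$\sigma(y,y')=2^j$, where $j$ is the least level at which both have ancestors
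and these belong to the same box. With $\sigma(y,y)=0$, this is an ultrametric.
We identify each point of the support of $\mu$ with the level-$0$ landmark at
that position in the smallest box containing it.

Let $r\ge10$ be a constant integer, chosen in Lemma~\ref{lem:path}. An
\emph{edge} is a pair $e=(y,y')$ of distinct landmarks whose \emph{tail} $y$
has level $i<L$ and whose \emph{head} $y'$ lies in
$N_i(y,r)\cup N_{i+1}(y,r)$. Its length is
$\lambda(e)=|x(y)-x(y')|+\sigma(y,y')=\Theta(2^i)$. A \emph{flow} is a real
function $f$ on edges. Its boundary, weight and cost are
\[
 \partial f=\sum_{e=(y,y')}f(e)(\delta_{y'}-\delta_y),\qquad
 w_f(v)=\sum_{e\text{ with tail }v}\lambda(e)|f(e)|,\qquad
 \norm f=\sum_vw_f(v).
\]
The \emph{slope} of a function $u$ on $e=(y,y')$ is
$\nabla_eu=(u(y')-u(y))/\lambda(e)$.

\subsection{Comparison with the Ground Metric}

\begin{lemma}[Short paths]\label{lem:path}
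There are constants $C_1\ge2$ and $r$ such that any two landmarks $y,y'$ are
joined by a path of length at most
\[
 \rho(y,y'):=(1+\eps)|x(y)-x(y')|+C_1\sigma(y,y'),
\]
in which the tail of every edge is an ancestor of $y$ or of $y'$.
\end{lemma}

\begin{proof}
Let $y\neq y'$ and $t=\norm{x(y)-x(y')}_\infty$. Let $j\le L$ be least with
$2^j\ge\max\{\sigma(y,y'),2t/r\}$, so that $2^j\le\sigma(y,y')+4t/r$. The
landmarks $y^j$ and $y'^j$ share a box, and their indices differ by at most
$r/2+1\le r$. Climb from $y$ and $y'$ through their ancestors to level $j$, and
join the two ends if they differ. The length is at most $|x(y)-x(y')|+C_12^j$,
with $C_1$ depending only on $d$ and the norm. Now take $r$ to be a large
multiple of $1/\eps$.
\end{proof}

The function $\rho$ is a metric, and $\rho\le C_1\lambda$ on edges. Both $\rho$
and $\lambda$ dominate the distance between positions. Hence every flow
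satisfies
\begin{equation}\label{eq:compare}
 \norm{\partial f}_\rho\le C_1\norm f,\qquad
 \OPT\le\norm f+\norm{\partial f-\mu}_\rho .
\end{equation}
Each cell has a landmark at its lowest corner, in the box to which the cell
belongs (we ignore boxes of mass zero). Let $f_{\mathrm{tree}}$ take the value
$-\mu(Q)$ on the edge from the landmark of $Q$ to its next ancestor. The
boundary telescopes, so
\begin{equation}\label{eq:tree}
 \partial f_{\mathrm{tree}}=\mu,\qquad \norm{f_{\mathrm{tree}}}=O(M).
\end{equation}

\begin{lemma}[Random translation]\label{lem:shift}
For a large enough constant $D$, with probability at least $9/10$,
\[
 \norm\mu_\rho\le(1+2\eps)\OPT\qquad\text{and}\qquad M=O(L)\,\OPT .
\]
\end{lemma}

\begin{proof}
Fix an optimal transport plan before translating. A pair $x\ne x'$ in the plan
has $\norm{x-x'}_1\ge D$, and the dyadic grid of side $2^i$ separates it with
probability at most $2^{-i}\norm{x-x'}_1$. If the largest boxes separating the
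pair have side $2^{b\ell}$, then $\sigma(x,x')=2^{(b-1)\ell}$. If no boxes
separate it, then $\sigma(x,x')=1$. Thus
\[
 \E\,\sigma(x,x')\le(D^{-1}+k2^{-\ell})\norm{x-x'}_1
 \le\frac{\eps}{20C_1}|x-x'|
\]
for large $D$ and $\Delta$. Also, $\sum|X_Q|$ over the cells of level $i$ is at
most $2^{i+1}$ times the mass of the pairs separated at that level. Its
expectation is therefore $O(\OPT)$. Apply Markov's inequality twice.
\end{proof}

\section{A Well-Conditioned Improvement Step}\label{sec:improve}

This section shows how to pass from an arbitrary flow to a much better one with
the same boundary. Section~\ref{sec:round} shows that the Lipschitz constraint
of the dual problem only has to be enforced near the current flow.
Section~\ref{sec:sweep} constructs good coordinates for the dual problem, and
Section~\ref{sec:smooth} extracts the new flow.

For an integer $s\ge0$, let $V_s$ be the set of landmarks $(C,i,z)$ whose
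position is within $\ell_\infty$-distance $4rs\,2^i$ of $C$. Throughout the
section $f$ is a flow with tails in $V_s$. We put $w=w_f$ and $V=V_{s+1}$, and
$v$ always ranges over $V_s$. Note that $N_j(v,3r)\subseteq V$ for every $j$.
A \emph{potential} is a function $u:V\to\R$ that vanishes at the top. Define
\[
 E(v)=\Big\{\text{edges with tail in }\textstyle\bigcup_jN_j(v,r)\Big\},\qquad
 \Lambda_v(u)=\max_{e\in E(v)}|\nabla_eu| ,
\]
with an empty maximum equal to zero. Then $|E(v)|=O(L)$, and all endpoints of
these edges lie in $\bigcup_jN_j(v,2r)$.

\subsection{Rounding a Potential}\label{sec:round}

\begin{lemma}[Rounding]\label{lem:round}
Let $B=2(1+C_1)/\eps$. Every potential satisfies
\[
 \ip{\partial f}{u}\le(1+\eps)\norm{\partial f}_\rho
 +B\sum_vw(v)\,(\Lambda_v(u)-1)_+ .
\]
\end{lemma}

\begin{proof}
Call $v$ good if $\Lambda_v(u)\le1+\eps$, and let $U$ be the set of endpoints
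of edges with a good tail. If $y$ is an endpoint of an edge with tail $v$, then
every ancestor $y^j$ lies in $N_j(v,r)$. So for two points of $U$, every edge
of the path in Lemma~\ref{lem:path} has slope at most $1+\eps$ in absolute
value. Hence $u|_U$ is $(1+\eps)$-Lipschitz for $\rho$. Extend it to a function
$\tilde u$ on $V$ with the same constant, by McShane's formula. Then
$\ip{\partial f}{\tilde u}\le(1+\eps)\norm{\partial f}_\rho$.

Edges with a good tail contribute nothing to $\ip{\partial f}{u-\tilde u}$. The
edges with a bad tail $v$ contribute at most
$w(v)(\Lambda_v+(1+\eps)C_1)\le(1+C_1)w(v)\Lambda_v\le Bw(v)(\Lambda_v-1)$.
\end{proof}

\subsection{Coordinates Adapted to the Flow}\label{sec:sweep}

Let $\beta$ be the tensor product of quadratic B-splines supported on
$[0,3]^d$. Put $(\chi_0,\dots,\chi_3)=\frac14(1,3,3,1)$, let $\chi_n=0$ for
other integers $n$, and let $\chi_z=\prod_j\chi_{z_j}$ for $z\in\Z^d$. For an
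array $u$ on $\Z^d$ set $(Su)(z)=\sum_{z'}\chi_{z-2z'}u(z')$. This is a convex
combination of the values at the \emph{parents} of $z$, the indices $z'$ with
$z-2z'\in[0,3]^d$. A first difference of $u$ at $z$ is $u(z)-u(z-e_j)$, and a
second difference is a first difference of first differences. We use three
standard facts \citep{DL}.
\begin{itemize}
\item[(S1)] $\sum_zu(z)\beta(x/2-z)=\sum_z(Su)(z)\beta(x-z)$.
\item[(S2)] A first difference of $Su$ at $z$ is $\frac12$ times a convex
combination of the corresponding differences of $u$ at parents of $z$. The
same holds for second differences with the factor $\frac14$. Only parents of
the indices in the original difference occur.
\item[(S3)] The $j$th partial derivative of $\sum_zu(z)\beta(x-z)$ is a convex
combination of the differences $u(z)-u(z-e_j)$ with
$\lfloor x\rfloor-z\in[0,2]^d$.
\end{itemize}
For example, (S2) follows by writing $S$ on one-variable generating functions
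as $u(t)\mapsto\frac14(1+t)^3u(t^2)$ and multiplying by $1-t$ or $(1-t)^2$.

Read indices on the torus periodically, and take the parents of a level-$i$
landmark $y$ in the box and level of $y^{i+1}$. The set $V$ is closed under
taking parents. The \emph{details} of a potential are
\[
 a(y)=2^{-i}\big(u(y)-(Su)(y)\big)\qquad(y\in V\text{ of level }i<L).
\]
The map $u\mapsto a$ is triangular, hence bijective. We write $a_i$ for the
details of level $i$.

For $y$ of level $i<L$ in $N_i(v,3r)$, let
$b_y(v)=\sum_z(\nabla\beta)(2^{-i}x(v)-z)$, summed over the representatives
$z\in\Z^d$ of the index of $y$. For all other $y$ let $b_y(v)=0$. There is a
constant $b_0\ge1$ with $\sum_{y\text{ of level }i}|b_y(v)|_2\le b_0$. Define
\[
 (G_ia_i)(v)=\sum_{y\text{ of level }i}a(y)\,b_y(v),\qquad
 p_i=\sum_{i\le j<L}G_ja_j,\qquad
 \alpha_i(v)=\max_{y\in N_i(v,3r)}|a(y)| ,
\]
with $p_L=0$ and $\alpha_L=0$. Suppose $v$ has level at most $i$. By (S1),
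$p_i(v)$ is the gradient at $x(v)$ of the spline $\sum_zu(z)\beta(2^{-i}x-z)$
formed from the values of $u$ in the box and level of $v^i$.

\begin{lemma}[Slopes from gradients and details]\label{lem:slopes}
$\Lambda_v(u)=O\big(\max_i|p_i(v)|_2+\max_i\alpha_i(v)\big)$.
\end{lemma}

\begin{proof}
For $i$ at least the level of $v$, let $2^iD'_i$ and $2^iD''_i$ be the largest
absolute first and second differences of $u$ at points of $N_i(v,2r)$. The
parents of these points lie in $N_{i+1}(v,2r)$. So (S2) gives
$D''_i\le\frac12D''_{i+1}+4\alpha_i(v)$. Since $D''_L=0$, we get
$D''_i\le8\max_j\alpha_j(v)$. Two first differences in the same direction on
$N_i(v,2r)$ differ by $O(2^iD''_i)$, so (S3) gives
$D'_i\le|p_i(v)|_2+O(D''_i)$.

An edge of $E(v)$ inside level $i$ has slope $O(D'_i)$. For an edge $(y,y')$
from level $i$ to level $i+1$, write
$u(y)-u(y')=2^ia(y)+\big((Su)(y)-u(y')\big)$. Its slope is
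$O(\alpha_i(v)+D'_{i+1})$.
\end{proof}

For $y$ of level $i<L$ let $m_0(y)=\sum_{v:\,y\in N_i(v,3r)}w(v)$. On each level
these numbers sum to $O(\norm f)$. To leave room for approximation, fix a
number $A\ge\norm f$ and any positive weights $m$ with
\begin{equation}\label{eq:m}
 m(y)\ge b_0^2\,m_0(y),\qquad
 \sum_{y\text{ of level }i}m(y)=O(A)\quad\text{for every }i<L.
\end{equation}
We use the Hilbert norms $\norm a_m^2=\sum_ym(y)a(y)^2$ and
$\norm p_w^2=\sum_vw(v)|p(v)|_2^2$. By \eqref{eq:m},
\begin{equation}\label{eq:G}
 \norm{G_ia_i}_w^2\le b_0^2\sum_vw(v)\alpha_i(v)^2\le\norm{a_i}_m^2 .
\end{equation}

The $L$ terms of $p_i$ may all point the same way. In the coordinates $a$ we
therefore get only $\sum_vw(v)\Lambda_v^2=O(L)\norm a_m^2$, which is too weak.
The remedy is to let each level cancel, by default, part of the gradient that
it inherits.

\begin{definition}[Adapted coordinates]\label{def:coord}
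Let $(F_y)$ be flows with endpoints in $V$, indexed by the landmarks of $V$
other than the top, and put $c_y(u)=\ip{\partial F_y}{u}$. They form
\emph{adapted coordinates} if $u\mapsto c(u)$ is bijective, $\norm{F_y}=O(1)$
for all $y$, and every potential satisfies
\begin{equation}\label{eq:key}
 \sum_vw(v)\Lambda_v(u)^2=O(\sqrt L)\,\norm{c(u)}_m^2 .
\end{equation}
\end{definition}

\begin{lemma}[One sweep]\label{lem:sweep}
The formula $c_i=a_i+G_i^*p_{i+1}$, for $0\le i<L$, defines adapted
coordinates. They satisfy $\norm a_m\le2\norm c_m$.
\end{lemma}

\begin{proof}
\emph{The flows.}\; The map $a\mapsto c$ is triangular with unit diagonal. For
$y$ of level $i$,
\begin{equation}\label{eq:c}
 c_y=a(y)+\frac1{m(y)}\sum_vw(v)\,b_y(v)\cdot p_{i+1}(v).
\end{equation}
The first term is represented by a flow of cost $O(1)$ on the edges from $y$ to
its parents. If $b_y(v)\ne0$, then by (S3) the functional
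$b_y(v)\cdot p_{i+1}(v)$ is represented by a flow of cost $O(1)$ between
lattice neighbors in $N_{i+1}(y,3)\subseteq V$. These $v$ have total weight at
most $m_0(y)\le m(y)$. Hence $\norm{F_y}=O(1)$.

\emph{Energy estimate.}\; Use $p_i=p_{i+1}+G_ia_i$, then
$G_i^*p_{i+1}=c_i-a_i$, and \eqref{eq:G}:
\[
 \norm{p_i}_w^2-\norm{p_{i+1}}_w^2
 \le2\ip{c_i-a_i}{a_i}_m+\norm{a_i}_m^2
 \le2\norm{c_i}_m^2-\tfrac12\norm{a_i}_m^2 .
\]
Summing from the top down gives $\norm{p_i}_w\le\sqrt2\norm c_m$ for every $i$,
and $\norm a_m\le2\norm c_m$.

\emph{Maximum over levels.}\; By telescoping from $p_L=0$, we have pointwise
$\max_i|p_i|_2^2\le\sum_i|G_ia_i|_2\,(|p_i|_2+|p_{i+1}|_2)$. Two applications
of the Cauchy--Schwarz inequality give
\[
 \sum_vw(v)\max_i|p_i(v)|_2^2\le2\sqrt2\,\norm c_m\sum_i\norm{a_i}_m
 \le4\sqrt{2L}\,\norm c_m^2 .
\]
Also $\sum_vw(v)\max_i\alpha_i(v)^2\le\norm a_m^2$ by \eqref{eq:G}.
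Lemma~\ref{lem:slopes} now yields \eqref{eq:key}.
\end{proof}

\subsection{The Smooth Problem}\label{sec:smooth}

Fix any adapted coordinates and regard $u$ as a function of $c$. Choose
$\eta=\Theta(1/\log L)$ so that $B\eta\log(1+2|E(v)|)\le\eps$ for all $v$. Let
$\gamma=\gamma_0/L$ for a small constant $\gamma_0>0$. Define
\begin{align*}
 \Psi_v(u)&=B\eta\log\Big(1+\sum_{e\in E(v)}\sum_{\pm}
 \exp\big((\pm\nabla_eu-1)/\eta\big)\Big)\ \ge\ B(\Lambda_v(u)-1)_+,\\
 \mathcal F(c)&=\sum_vw(v)\Psi_v(u)-\ip{\partial f}{u}
 +\frac\gamma2\norm c_m^2 .
\end{align*}
Let $q_{v,e}^\pm$ be the term indexed by $(e,\pm)$ inside the logarithm,
divided by the whole argument of the logarithm. Define two flows by
\[
 g(c)(e)=\frac B{\lambda(e)}\sum_{v:\,e\in E(v)}w(v)(q_{v,e}^+-q_{v,e}^-),
 \qquad h(c)=\gamma\sum_ym(y)c_yF_y .
\]
The derivative of $\mathcal F$ at $c$, in the direction of a potential $u'$, is
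\begin{equation}\label{eq:deriv}
 \ip{\partial g(c)+\partial h(c)-\partial f}{u'} .
\end{equation}

\begin{proposition}[Improvement]\label{prop:improve}
In the norm $\norm\cdot_m$, the function $\mathcal F$ is $\gamma$-strongly
convex and its gradient is $\kappa\gamma$-Lipschitz, where
$\kappa=O(L^{3/2}\log L)$. Its minimizer satisfies
$\gamma\norm{c^*}_m^2=O(A)$. The flow $f^*=g(c^*)+h(c^*)$ satisfies
\[
 \partial f^*=\partial f,\qquad
 \norm{f^*}\le(1+\eps)\norm{\partial f}_\rho+2\eps A .
\]
\end{proposition}

\begin{proof}
The second derivative of $\Psi_v$ in the direction $u'$ is $B/\eta$ times the
variance of a variable bounded by $\Lambda_v(u')$. With \eqref{eq:key}, this
gives the claims on convexity and smoothness. At $c^*$ the expression
\eqref{eq:deriv} vanishes for all potentials. Boundaries have total mass zero,
so $\partial f^*=\partial f$.

Write $u,g,h$ for the objects at $c^*$. The entropy formula for the logarithm
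of a sum of exponentials gives
\[
 \Psi_v(u)\le B\sum_{e,\pm}q^\pm_{v,e}(\pm\nabla_eu-1)+B\eta\log(1+2|E(v)|).
\]
Multiply by $w(v)$, sum, and rearrange:
\[
 \norm g\le B\sum_vw(v)\sum_{e,\pm}q^\pm_{v,e}
 \le\ip{\partial g}{u}-\sum_vw(v)\Psi_v(u)+\eps A .
\]
Now $\ip{\partial g}{u}=\ip{\partial f}{u}-\gamma\norm{c^*}_m^2$, so
Lemma~\ref{lem:round} gives
\[
 \norm g+\gamma\norm{c^*}_m^2\le(1+\eps)\norm{\partial f}_\rho+\eps A .
\]
The right side is $O(A)$ by \eqref{eq:compare}. Finally
$\sum_ym(y)=O(LA)$ and $\norm{F_y}=O(1)$, so
\[
 \norm h\le O(\gamma)\sum_ym(y)|c_y^*|
 \le O(\gamma)\sqrt{LA}\,\sqrt{A/\gamma}=O(\sqrt{\gamma_0})\,A .
\]
The constants here do not depend on $\gamma_0$. Choose $\gamma_0$ so that
$\norm h\le\eps A$.
\end{proof}

\section{Computing the Distance in Few Rounds}\label{sec:tree}

We now iterate Proposition~\ref{prop:improve} in a restricted model.
Information passes freely down the tree of boxes, and it passes up only through
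approximate sums.

\begin{definition}[Tree computation]\label{def:model}
A \emph{tree computation with accuracy $H$} is a deterministic procedure run by
the boxes of positive mass. At the start, each box $C$ knows its own identity,
a number $\omega(C)$ within $M(C)/H^3$ of $M(C)$, and, for each cell $Q$
belonging to it, a number within $M(C)/H$ of $X_Q$.

In a \emph{round}, every box $C$ poses at most $H$ questions. For each
question, every box $C'\subseteq C$ computes a number $Y(C')$ from what was
known before the round to $C'$ and to the boxes containing $C'$. Then $C$
receives an answer. It is within $M(C)/H$ of $\sum_{C'\subseteq C}Y(C')$
provided that
\begin{equation}\label{eq:moment}
 \sum_{C'\subseteq C}Y(C')^2/M(C')\le H^2M(C).
\end{equation}
After the last round the root outputs a number. A \emph{valid run} is any
execution that obeys these error bounds.
\end{definition}

We use the following form of accelerated gradient descent with errors, which
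follows from \citet[Proposition~4]{SLB}. Suppose a function on a
finite-dimensional Hilbert space is $\gamma$-strongly convex, with
$\kappa\gamma$-Lipschitz gradient and minimizer $c^*$. Run Nesterov's method
with constant momentum from $0$, with an error of norm at most $\delta_0$ in
each gradient. Then the $t$th iterate satisfies
\begin{equation}\label{eq:agd}
 \norm{c^{(t)}-c^*}\le\sqrt{2\kappa}\,(1-\kappa^{-1/2})^{t/2}\norm{c^*}
 +4\sqrt\kappa\,\delta_0/\gamma .
\end{equation}
Each step evaluates one gradient and forms fixed linear combinations.

\begin{theorem}[Few rounds suffice]\label{thm:rounds}
There is a tree computation with accuracy $H=2^{O(\ell)}$ and
$R=O(L^{3/4}\log^{5/2}L)$ rounds whose output $Z$, in every valid run,
satisfies
\[
 \OPT-O(M/L^2)\le Z\le(1+O(\eps))\norm\mu_\rho+O(M/L^2).
\]
\end{theorem}

\begin{proof}
Let $s_*=\lceil2\log_2L\rceil$ and $\Theta_s=L^{5s+1}$. For large $\Delta$,
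both $\Theta_{s_*}$ and $4r(s_*+1)$ are at most $2^\ell$. A box therefore has
$2^{O(\ell)}$ cells, landmarks in $V_{s_*+1}$, and edges with those tails.
Choose $P=2^{O(\ell)}$ larger than these counts and than $L^{100}\Theta_{s_*}$.
Put $H=P^{10}$.

We construct flows $f_0,\dots,f_{s_*}$ with the following invariant. The tails
of $f_s$ lie in $V_s$. Each box $C$ knows $f_s$ on the edges whose tails belong
to $C$, and the cost of $f_s$ on those edges is at most $\Theta_sM(C)$. Let
$f_0$ be $f_{\mathrm{tree}}$, computed from the approximate inputs. It
satisfies the invariant, and $\norm{f_0-f_{\mathrm{tree}}}\le M/L^3$.

Given $f=f_s$, put $\Theta=\Theta_s$ and $A=A_s=\norm f+M/L^2$, and use the
notation of Section~\ref{sec:improve}. Note that \eqref{eq:moment} holds
whenever $|Y(C')|\le PM(C')$ for all $C'$. This covers Steps~1, 2, 4 and~5.

\medskip\noindent\textbf{Step 1: The weights.}\;
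For $y$ belonging to $C$, the number $m_0(y)$ is a sum over boxes
$C'\subseteq C$ of terms at most $\Theta M(C')$. Estimate it in one round by
$\hat m_0(y)$, and set $m(y)=b_0^2\big(\hat m_0(y)+2\omega(C)/P^2\big)$. Then
\eqref{eq:m} holds, and
\begin{equation}\label{eq:mbounds}
 m(y)\ge M(C)/P^2,\qquad
 \sum_{y\text{ belonging to }C}m(y)=O(L\Theta)M(C)\le PM(C).
\end{equation}

\medskip\noindent\textbf{Step 2: The coordinates.}\;
Consider the flow representing the second term of \eqref{eq:c}. It uses $O(1)$
edges between lattice neighbors in $N_{i+1}(y,3)$. Its value on such an edge
$e$, multiplied by $m(y)\lambda(e)$, is a sum of terms $O(w(v))$, each known to
the box of $v$. Estimate these sums in one round. This perturbs $F_y$ by a flow
of cost $O(P^2/H)=O(P^{-8})$. Let $\hat c$ be the perturbed coordinates.

We check that they are still adapted. By (S2) and induction from the top, the
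slope between lattice neighbors in $N_{i+1}(y,3)$ is at most $2L$ times the
largest absolute detail belonging to a box containing $C$. By
\eqref{eq:mbounds},
\[
 \norm{\hat c-c}_m^2
 \le O(P^{-16}L^2)\sum_CPM(C)\sum_{C''\supseteq C}\
 \sum_{y\text{ belonging to }C''}a(y)^2
 \le O(P^{-13}L^2k)\,\norm a_m^2 .
\]
Since $\norm a_m\le2\norm c_m$, we get $\norm c_m\le2\norm{\hat c}_m$, so
\eqref{eq:key} holds for $\hat c$. Moreover $\hat c_y$ is still $a(y)$ plus a
linear function of the values of $u$ on $N_{i+1}(y,3)$. So $u\mapsto\hat c$ is
bijective. Working from the top down, each box can compute $u$ on its landmarks
from the coordinates stored in the boxes containing it. From now on $c$ and
$F_y$ denote the perturbed objects.

\medskip\noindent\textbf{Step 3: Minimization.}\;
Run accelerated gradient descent on $\mathcal F$ in the norm $\norm\cdot_m$,
storing $c_y$ in the box $C$ of $y$. Let $u_y$ be the potential whose
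coordinate vector is the indicator of $y$. It vanishes on all landmarks except
those belonging to boxes inside $C$. By \eqref{eq:deriv}, the $y$-coordinate of
the gradient is
\[
 \gamma c_y+m(y)^{-1}\ip{\partial g(c)-\partial f}{u_y}.
\]
The pairing is a sum over $v$ of terms bounded by $(1+B)w(v)\Lambda_v(u_y)$.
Each term can be computed by the box of $v$, and it vanishes unless that box
lies in $C$. Let $Y(C')$ be the sum of the terms with $v$ belonging to $C'$. By
Cauchy--Schwarz, \eqref{eq:key} and \eqref{eq:mbounds},
\[
 \sum_{C'\subseteq C}\frac{Y(C')^2}{M(C')}
 \le(1+B)^2\,\Theta\sum_vw(v)\Lambda_v(u_y)^2
 =O(\Theta\sqrt L)\,m(y)\le H^2M(C).
\]
So one round gives the gradient. The squared norm of its error is at most
$\sum_CP\cdot P^2M(C)/H^2\le P^{-16}A$. We have $\norm{c^*}_m^2=O(LA)$. By
\eqref{eq:agd}, after $O(\sqrt\kappa\log L)=O(L^{3/4}\log^{3/2}L)$ rounds we
hold a vector $c$ with
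\[
 \norm{c-c^*}_m\le L^{-10}\sqrt A .
\]

\medskip\noindent\textbf{Step 4: The new flow.}\;
Let $\bar c$ be $c$ with each coordinate clipped to $[-L^4,L^4]$, and put
$\bar f=g(c)+h(\bar c)$. When $u$ changes by $u'$, the vector
$(q^\pm_{v,e})_{e,\pm}$ changes by $O(\Lambda_v(u')/\eta)$ in $\ell_1$. So by
Cauchy--Schwarz and \eqref{eq:key},
\[
 \norm{g(c)-g(c^*)}=O(L^{1/4}\log L)\sqrt A\,\norm{c-c^*}_m=O(A/L^4).
\]
Since $|\bar c_y-c_y^*|\le|c_y-c^*_y|+(c_y^*)^2/L^4$,
\[
 \norm{h(\bar c)-h(c^*)}
 =O(\gamma)\big(\sqrt{LA}\,\norm{c-c^*}_m+\norm{c^*}_m^2/L^4\big)=O(A/L^4).
\]
Group the terms of $\bar f$ by the box $C'$ to which their index $v$ or $y$
belongs. The group of $C'$ is a flow computable by $C'$. Its tails lie in $V$
and belong to boxes containing $C'$. By \eqref{eq:mbounds} its cost is
$O(L^4\Theta)M(C')$. In one round each box estimates $\lambda(e)\bar f(e)$ for
its own edges $e$ with tail in $V$. Call the resulting flow $f_{s+1}$. Its cost
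on the edges of $C$ is at most $O(kL^4\Theta)M(C)+PM(C)/H\le\Theta_{s+1}M(C)$,
because $k=L/\ell$. Thus the invariant is preserved, and
\[
 \norm{f_{s+1}-f^*}\le O(A/L^4)+kPM/H\le A/L^3 .
\]

\medskip\noindent\textbf{Step 5: Iteration.}\;
Put $e_s=\norm{\partial f_s-\mu}_\rho$. Proposition~\ref{prop:improve} and
\eqref{eq:compare} give
\[
 \norm{f_{s+1}}\le(1+\eps)(\norm\mu_\rho+e_s)+3\eps A_s,\qquad
 e_{s+1}\le e_s+C_1A_s/L^3 .
\]
By \eqref{eq:tree}, both $\norm\mu_\rho$ and $A_0$ are $O(M)$, and
$e_0=O(M/L^3)$. Since $3\eps\le\frac12$, induction gives $A_s=O(M)$ and
$e_s=O((s+1)M/L^3)\le M/L^2$ for all $s\le s_*$. As $2^{-s_*}\le L^{-2}$,
\[
 \norm{f_{s_*}}\le\frac{1+\eps}{1-3\eps}\norm\mu_\rho+O(M/L^2).
\]
By \eqref{eq:compare}, $\norm{f_{s_*}}\ge\OPT-M/L^2$. In a final round the root
estimates $\norm{f_{s_*}}$ and outputs the estimate.
\end{proof}

\section{From Rounds to a Linear Sketch}\label{sec:sketch}

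A tree computation is adaptive and involves every box. This section shows that
its output can be recovered from a few linear measurements fixed in advance.
We first record a standard tool, which combines hashing \citep{CM} with the
Cauchy sketch of \citet{Ind}. The latter estimates an $\ell_1$ norm within a
factor $1\pm\zeta$, with probability $9/10$, as the median absolute value of
$O(\zeta^{-2})$ linear measurements.

\begin{lemma}[Coordinates and block norms]\label{lem:cm}
Fix a partition of the coordinates of $\R^n$ into blocks, and let
$\zeta,\xi\in(0,\frac12)$. There is a random linear map with
$O(\zeta^{-3}\log(n/\xi))$ rows from which, for each $x\in\R^n$ and with
probability $1-\xi$, one recovers every coordinate of $x$ and the $\ell_1$ norm
of every block within $\zeta\norm x_1$.
\end{lemma}

\begin{proof}
Hash the blocks into $\lceil40/\zeta\rceil$ buckets, and keep a Cauchy sketch of
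accuracy $\zeta/4$ for each bucket. By Markov's inequality, with probability
$9/10$ the other blocks in the bucket of a given block have total norm at most
$\zeta\norm x_1/4$. So the estimate for that block is correct with probability
$4/5$. For coordinates, hash them individually and keep the sum in each bucket.
In both cases take the median of $O(\log(n/\xi))$ repetitions.
\end{proof}

\begin{theorem}[Simulation]\label{thm:simulate}
Consider a tree computation with accuracy $H$ and $1\le R\le L$ rounds. Suppose
$L^2\le H\le2^L$ and at most $H$ cells belong to each box. Then there is a
random linear map of $(X_Q)$, with $H^{O(R)}L^{O(k)}$ rows and a law
independent of $(X_Q)$, from which a decoder obtains the output of a valid run
with probability at least $9/10$.
\end{theorem}

\begin{proof}
A \emph{random path from $C$} descends from $C$ to a leaf, at each step choosing
a child with probability proportional to its mass. It visits $C'\subseteq C$
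with probability $M(C')/M(C)$.

\medskip\noindent\textbf{Step 1: An ideal run.}\;
Let $\theta,\theta'$ be independent and uniform on $[0,1]$. Give $C$ the inputs
\begin{equation}\label{eq:inputs}
 \omega(C)=\exp\frac{\lfloor H^3\log M(C)+\theta\rfloor-\theta}{H^3},\qquad
 \frac{\omega(C)}H\Big(\Big\lfloor\frac{HX_Q}{\omega(C)}+\theta'\Big\rfloor
 -\theta'\Big).
\end{equation}
They are as accurate as Definition~\ref{def:model} requires. For each box $C$
and each round, draw $J=\lceil H^7\rceil$ fresh independent random paths from
$C$. To answer a question, compute for each path the sum $U$ of
$Y(C')/\omega(C')$ over its boxes. Return $\omega(C)$ times a median of means
of these values.

If \eqref{eq:moment} holds, Cauchy--Schwarz gives $\E U^2\le2kH^2$ and
$\sum|Y(C')|\le\sqrt k\,HM(C)$. The second bound shows that $\omega(C)\E U$
differs from $\sum Y(C')$ by $O(\sqrt k/H^2)M(C)$. Use $O(L)$ groups of
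$O(kH^4)$ paths. By the Chebyshev and Chernoff inequalities, the answer is then
within $M(C)/H$ except with probability $2^{-(d+3)L}$. There are at most
$2^{dL}$ boxes, so at most $2^{dL}RH$ questions. The ideal run is thus valid
with probability $1-o(1)$.

\medskip\noindent\textbf{Step 2: A fixed family of paths.}\;
A \emph{label} is a possibly empty sequence of triples $(t,j,n)$, where
$1\le t\le R$, $j$ is a depth in the tree, $1\le n\le J$, and the entries $t$
strictly decrease. There are at most $N=(1+kJ)^R=H^{O(R)}$ labels.

Each label $q$ assigns a standard exponential variable $\mathcal E_q(C)$ to
every box other than the root, including boxes of mass zero. For the empty
label these are independent. The label obtained by appending $(t,j,n)$ to $q$
reuses the variables of $q$ at depths at most $j$, and has fresh ones at
greater depths. The \emph{path of $q$} starts at the root and always moves to
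the child $C'$ maximizing $M(C')/\mathcal E_q(C')$. This selects children in
proportion to their masses. So the path of the extended label follows the path
of $q$ to depth $j$, and then continues as a fresh random path.

These paths suffice to evaluate the ideal run at the root. The following
procedure $\mathrm{Run}(q,t)$ determines what every box on the path of $q$ knows
after round $t$. For $t=0$ it reads the inputs \eqref{eq:inputs}. For $t\ge1$ it
first calls $\mathrm{Run}(q,t-1)$. It then considers each box $C$ on the path
whose round-$t$ samples have not yet been assigned. If $C$ has depth $j$, these
samples are declared to be the paths below $C$ of the labels $q'$ obtained by
appending $(t,j,n)$, for $1\le n\le J$. The procedure calls
$\mathrm{Run}(q',t-1)$ for each of them and computes the answers at $C$.

Each label is assigned at most once. At that moment its fresh variables are
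independent of everything examined so far. Give independent samples to the
pairs of boxes and rounds that are never reached. The whole array of samples
then has the law of Step~1, and $\mathrm{Run}(\emptyset,R)$ yields the output
of the ideal run. It remains to recover the path of every label, and the inputs
along it, from linear measurements.

\medskip\noindent\textbf{Step 3: The measurements.}\;
Put $\xi=1/(NH^5)$ and $\Gamma=1+\log(2^{dL}/\xi)=O(L^2)$. Let $\pi_q(C)$ be
the product of $\mathcal E_q(C')$ over the non-root boxes $C'\supseteq C$. For
each label $q$ and depth $j$, form the vector $x^{q,j}$ with one block for each
box $C$ of depth $j$. The block consists of the numbers $X_Q/\pi_q(C)$ for the
cells with lowest corner in $C$, so its $\ell_1$ norm is $M(C)/\pi_q(C)$. Apply
Lemma~\ref{lem:cm} to every $x^{q,j}$, with $\zeta=\xi^3/(8\Gamma^k)$. This is
a linear map of $(X_Q)$ with $H^{O(R)}L^{O(k)}$ rows, and its law does not
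depend on the data.

\medskip\noindent\textbf{Step 4: Recovery.}\;
Fix $q$ and let $C^{(0)},C^{(1)},\dots$ be its path. The variables
$\mathcal E_q(\cdot)$ are independent. For each depth $j$, each of the following
fails with probability $O(\xi)$.
\begin{itemize}
\item[(a)] \emph{$\norm{x^{q,j}}_1\le\Gamma^kM/\xi$.}
With probability $1-\xi$, all the variables of $q$ exceed $\xi2^{-dL}$. For a
standard exponential $\mathcal E$ we have
$\E[\mathcal E^{-1}\mathbf 1\{\mathcal E>\xi2^{-dL}\}]\le\Gamma$. Use
independence and Markov's inequality.
\item[(b)] \emph{$M(C^{(j)})/\pi_q(C^{(j)})\ge\xi M$.}
The variables $T_j=\mathcal E_q(C^{(j)})M(C^{(j-1)})/M(C^{(j)})$ are
independent standard exponentials. The left side equals $M/(T_1\cdots T_j)$,
and the product has mean $1$.
\item[(c)] \emph{The block norm of each sibling of $C^{(j)}$ is at most $1-\xi$
times that of $C^{(j)}$.}
Among the numbers $\mathcal E_q(C')M(C^{(j-1)})/M(C')$ for the children $C'$ of
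$C^{(j-1)}$, the least is $T_j$. By lack of memory, the gap to the next one
stochastically dominates an independent standard exponential $T'$. Finally
$\mathbb P(T_j>(1-\xi)(T_j+T'))=\xi$.
\end{itemize}
Suppose (a)--(c) hold and Lemma~\ref{lem:cm} succeeds. By (a), every estimate
has error at most $\xi^2M/8$. Even with twice this error, (b) and (c) show that
$C^{(j)}$ is the child of $C^{(j-1)}$ with the largest estimated block norm. So
the decoder can follow the path. Multiplying by the known number
$\pi_q(C^{(j)})$, it also finds $M(C^{(j)})$ and the $X_Q$ belonging to
$C^{(j)}$ within $\xi M(C^{(j)})$.

The offsets $\theta,\theta'$ are independent of the paths. The probability that
some error of this size could change a floor in \eqref{eq:inputs} for $C^{(j)}$
is therefore $O(H^3\xi)$. A union bound over labels and depths gives total
failure probability $O(NkH^3\xi)=o(1)$. Outside that event the decoder
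reproduces $\mathrm{Run}(\emptyset,R)$ exactly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the translation, $(X_Q)$ is a linear function of the input. Apply
Theorem~\ref{thm:simulate} to the computation of Theorem~\ref{thm:rounds}. With
probability at least $4/5$, the simulation succeeds and the conclusions of
Lemma~\ref{lem:shift} hold. Then $M/L^2=O(\OPT/L)$, so
$|Z-\OPT|=O(\eps)\OPT$. The decoder returns $Z/D$, and returns $0$ on the zero
sketch. The logarithm of the number of rows is
\[
 O(R\ell+k\log L)=O(L^{7/8}\log^{5/2}L).
\]
Rescale $\eps$ and take the median of $O(\log(1/\delta))$ independent copies.
\end{proof}

\begin{remark}[Bits and streams]\label{rem:bits}
The theorem does not rely on infinite precision. The estimates in
Lemma~\ref{lem:cm} are medians, so they are $1$-Lipschitz in the largest error
of a measurement. Since $M\ge\norm\mu_1$, the slack in Step~4 allows the entries
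of $\Phi$ to be rounded to multiples of $\xi^2/8$. With probability $1-o(1)$,
the entries of one copy then have $L^{O(1)}$ bits each. For multisets of at
most $n$ points the sketch thus takes $\Delta^{o(1)}\log n$ bits. Being linear,
it can be maintained in one pass under insertions and deletions, given
read-only access to the shared randomness.
\end{remark}

\section{Deployment: Vectorization and Certificate}\label{sec:deploy}

We return to persistence diagrams. To include class averages, call any finitely
supported nonnegative measure on $\{(x_1,x_2):x_1\le x_2\}$ a \emph{weighted
diagram}. The distance $W_1$ is the least $\ell_\infty$ transportation cost when
the diagonal may supply or absorb any amount of mass.

\begin{theorem}[Sum-pooled features for $W_1$]\label{thm:diagrams}
Fix $\eps\in(0,1)$. Let $n\ge1$, $T,\tau>0$ and $\delta\in(0,\frac12]$, and put
$\Delta=16+\lceil4nT/\tau\rceil$. There is a random map $\psi:[0,T]^2\to\R^K$,
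with $K$ as in \eqref{eq:K}, for which the features $\Phi(A)=\int\psi\,dA$ have
the following property. For any two weighted diagrams $A,A'$ in $[0,T]^2$ of
mass at most $n$, with probability at least $1-\delta$,
\[
 \big|\Dec(\Phi(A)-\Phi(A'))-W_1(A,A')\big|\le\eps\,W_1(A,A')+\tau .
\]
For diagrams supported on $[\Delta]^2$, for any given $\Delta\ge16$, the same
holds with $\tau=0$ and no bound on the mass.
\end{theorem}

\begin{proof}
The distance $W_1$ is an ordinary transportation distance on the half-plane
with its diagonal collapsed to a point \citep[Lemma~3.3]{BGP}. By duality it is
the supremum of $\ip{A-A'}{u}$ over $1$-Lipschitz functions $u$ that vanish on
the diagonal. Let a bar denote reflection in the diagonal, which is an
isometry. The odd extension of such a function is $1$-Lipschitz on the plane,
as one sees by splitting a segment where it meets the diagonal. Conversely, the
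odd part of a $1$-Lipschitz function on the plane is $1$-Lipschitz and vanishes
on the diagonal. Hence
\[
 W_1(A,A')=\tfrac12\norm{(A-\bar A)-(A'-\bar A')}_{\EMD}.
\]
Let $\Phi_0$ be the planar map of Theorem~\ref{thm:main}, put $t=\tau/(4n)$, and
set
$\psi(a)=\frac t2\,\Phi_0(\delta_{\lfloor a/t\rfloor}
-\delta_{\lfloor\bar a/t\rfloor})$.
Theorem~\ref{thm:main} gives the distance between the diagrams rounded to
$t\Z^2$, within a factor $1\pm\eps$. Rounding changes $W_1(A,A')$ by at most
$2nt=\tau/2$. For diagrams already on $[\Delta]^2$, take $t=1$.
\end{proof}

Let $A_1,\dots,A_m$ be the averages of the training diagrams in $m\ge2$
classes. By linearity, $\Phi(A_j)$ is the average feature vector of class $j$.
The \emph{Wasserstein nearest-centroid rule} assigns to a diagram $A$ the class
that minimizes $W_1(A,A_j)$.

\begin{corollary}[Certified prediction]\label{cor:cert}
Suppose the training diagrams and a test diagram $A$ are as in
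Theorem~\ref{thm:diagrams}. Draw $\psi$ independently of them, with failure
probability $\delta/m$. Put $Z_j=\Dec(\Phi(A)-\Phi(A_j))$, let $j_*$ minimize
$Z_j$, and set
\[
 \varrho=\frac12\Big(\min_{j\ne j_*}\frac{Z_j-\tau}{1+\eps}
 -\frac{Z_{j_*}+\tau}{1-\eps}\Big).
\]
With probability at least $1-\delta$, the Wasserstein nearest-centroid rule
assigns class $j_*$ to every diagram $A'$ with $W_1(A,A')<\varrho$.
\end{corollary}

\begin{proof}
By a union bound, with probability $1-\delta$ every $W_1(A,A_j)$ lies between
$(Z_j-\tau)/(1+\eps)$ and $(Z_j+\tau)/(1-\eps)$. Then
$W_1(A,A_j)-W_1(A,A_{j_*})\ge2\varrho$ for all $j\ne j_*$. Apply the triangle
inequality.
\end{proof}

The same argument certifies the nearest-neighbor rule, with the individual
training diagrams in place of the class averages.

\section{Discussion}\label{sec:discussion}

Sum-pooling is not itself an obstacle to preserving the geometry of diagrams.
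With features that are independent of the data, and fewer than any power of the
inverse resolution, it keeps $W_1$ to any fixed relative accuracy. The large
distortions of existing vectorizations can be avoided once the distance is no
longer required to be an $\ell_1$ or Hilbert norm of the feature difference.

\paragraph{Limitations.}
\begin{itemize}
\item The result is asymptotic. The constants are very large, and we make no
claim of practical efficiency and report no experiments.
\item The guarantee holds for each pair with high probability, and hence for a
finite data set at a logarithmic cost. It does not hold for all pairs at once.
\item The map $\psi$ is piecewise constant, and the decoder does not define a
positive-definite kernel.
\item Corollary~\ref{cor:cert} certifies agreement with an exact metric
classifier. It does not certify the true label.
\end{itemize}

\paragraph{Future work.}
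We do not know the optimal size, and Theorem~\ref{thm:main} does not reach
polylogarithmic size. The exponent $7/8$ has not been optimized. It depends
directly on the factor $\sqrt L$ in \eqref{eq:key}, so a sharper maximal
inequality for the sweep would lower it.

\end{document}
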